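# Locating Stops Along a Line: All Efficient Solutions by Repeated Subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trade-off between the number of stops on a polygonal line and the demand they cover. Weights are nonnegative, and each of the $n$ demand points is covered from a connected part of the line whose endpoints are known. Schöbel (2005) showed that dynamic programming finds all efficient solutions in this case, and obtained the running time $O(n^2)$ from algorithms for concave dynamic programming. We give a short, self-contained proof of this result, including the quadratic bound. A greedy sweep that subtracts weight from the demand points is repeated until no weight is left. The amount removed by the first $k$ sweeps is exactly the best coverage achievable with $k$ stops, and the stops can be read off afterwards. The proof uses no quadrangle inequality, matrix searching or linear programming.

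**Keywords:** stop location, bicriteria optimization, interval stabbing, greedy algorithm

## Introduction

A planner who places stops on a bus or railway line faces two opposing goals. More stops bring more people within reach of the line, while fewer stops make it cheaper and faster. It is therefore useful to know, for every number of stops, how much demand can be served.

We use the model of Schöbel (2005). Let $\mathcal T$ be a polygonal line, that is, a simple polygonal path in the plane. Let $\mathcal D$ be a set of $n$ demand points, each with a weight $w_d\ge0$ and a norm or gauge distance $\gamma_d$. For a given radius $r$, the locations that *cover* $d$ form the closed set

$$\mathcal T(d)=\{s\in\mathcal T:\gamma_d(d,s)\le r\}.$$

For a finite set of stops $S\subseteq\mathcal T$, let $f(S)$ be the total weight of the demand points covered by some stop of $S$.

**(BSL)** Choose $S\subseteq\mathcal T$ so as to minimize $|S|$ and maximize $f(S)$.

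A set $S$ is a *Pareto solution* if no other set is at least as good in both criteria and better in one. The pair $(|S|,f(S))$ is then called *efficient*.

Assume that all sets $\mathcal T(d)$ are connected, and let $K$ be the least number of stops that cover all coverable weight. Theorem 3 of Schöbel (2005) states that a dynamic program finds all efficient points, with a Pareto solution for each. The accompanying time bounds are $O(Kn^2)$ for the direct implementation and $O(n^2)$ for an accelerated one. Throughout, running times count exact arithmetic operations and comparisons, once the endpoints of the sets $\mathcal T(d)$ are known.

The dynamic program is elementary. Versions of it appear in Kranakis et al. (2002) and, in a few lines, in Chrobak et al. (2014). Damaschke (2017) refined it for sparse instances. The harder part is the quadratic bound. For this, Schöbel appeals to a concavity property of the gains, the quadrangle inequality, and to the algorithms of Galil and Park (1990) and Hassin and Tamir (1991). The other classical accelerations (Yao, 1980; Aggarwal et al., 1987) would be applied through the same inequality. More recently, Brank and Hočevar (2026) treated a fixed number $k$ of stops. They prove by linear programming that the optimal coverage is concave in $k$, and then search for a Lagrange multiplier.

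In this paper the acceleration step is not needed. We never evaluate the maxima in the dynamic programming recursion. Instead we subtract weights greedily and check that the amounts removed satisfy the recursion. The quadratic bound holds for a plain reason: the only expensive event is that a weight becomes zero, and this happens once per demand point.

Several ingredients have precedents. Taking weight from the interval that reaches farthest to the right is the rule of the greedy algorithm for maximum $k$-colorable subgraphs of interval graphs (Yannakakis and Gavril, 1987). The sweep was suggested by the duality between chains and antichains of Greene and Kleitman (1976). Its repetition resembles the iterated skeletons of Viennot (1977), which Felsner and Wernisch (1993) used to find maximum $k$-chains in planar point sets. The monotonicity of maximizers in Lemma 4 is of the kind exploited by Knuth (1971). Our proofs do not depend on these results.

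Section 1 restates the problem in terms of intervals. Section 2 presents the sweep and proves its correctness and running time. Section 3 verifies the original dynamic program as well, and Section 4 concludes.

## 1. Stop location with intervals

The two lemmas of this section are standard. We discard all demand points with $w_d=0$ or $\mathcal T(d)=\emptyset$. If none remains, the empty set is the only Pareto solution, so we assume that the remaining total weight $W$ is positive. Let

$$h_k=\max\{f(S):S\subseteq\mathcal T,\ |S|\le k\}.$$

Thus $K$ is the least $k$ with $h_k=W$, and $K\le n$.

**Lemma 1.** The efficient points are $(k,h_k)$ for $k=0,\dots,K$. For these $k$, every set $S$ with $|S|\le k$ and $f(S)=h_k$ is a Pareto solution with exactly $k$ stops.

*Proof.* An uncovered demand point can be covered by one more stop, so $h_0<h_1<\dots<h_K$. Hence fewer than $k$ stops cannot cover weight $h_k$, and $k$ stops cannot cover more. This gives the second claim. Any set $S'$ is matched or dominated by the solution for $k=\min\{|S'|,K\}$, so there are no other efficient points. □

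Orient $\mathcal T$ from left to right. Each $\mathcal T(d)$ is a closed interval. Call the distinct right endpoints *candidates*, and number them $1,\dots,N$ along the line, so that $N\le n$. We identify $d$ with the nonempty interval $[a_d,b_d]$ of candidates that cover it. These intervals are found by sorting in $O(n\log n)$ time. We add a dummy candidate $N+1$ that covers nothing. For $1\le x\le z\le N+1$, put

$$g(x,z)=\sum_{d:\ a_d\le x\le b_d<z}w_d .$$

This is the weight covered by $x$ but not by $z$.

**Lemma 2.** If $1\le x_1\le\dots\le x_k\le x_{k+1}=N+1$, then

$$f(\{x_1,\dots,x_k\})=\sum_{t=1}^k g(x_t,x_{t+1}),$$

and the maximum of this sum over all such sequences is $h_k$.

*Proof.* The sum counts each covered interval exactly once, at the last index $t$ for which it contains $x_t$. A stop anywhere on $\mathcal T$ that covers something can be moved to the first candidate at or after it without leaving any set $\mathcal T(d)$. Useless or missing stops can be replaced by the dummy. Hence the maximum is $h_k$. □

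## 2. Sweep approach

The algorithm keeps a residual weight $u_d$ for each interval. The *load* of a candidate is the residual weight it covers when a sweep begins. During the sweep, we remove just enough weight for the total removed to keep up with the loads encountered.

**Algorithm: Efficient solutions by repeated subtraction**

**Input:** Intervals $[a_d,b_d]$ with weights $w_d>0$.

**Output:** The efficient points of (BSL), each with a Pareto solution.

**Step 1.** Set $u=w$, $k=0$, and $F_0(z)=0$ for $z=1,\dots,N+1$.

**Step 2.** Increase $k$ by one and set $m=0$. For all $x\le N$ compute $\ell(x)=\sum_{d:\,a_d\le x\le b_d}u_d$. These loads stay fixed during Step 3.

**Step 3 (sweep).** For $x=1,\dots,N$, repeat the following while $m<\ell(x)$:

- Among the intervals with $a_e\le x$ and $u_e>0$, choose $e$ with the largest $b_e$.
- Subtract $\delta=\min\{u_e,\ \ell(x)-m\}$ from $u_e$, and add $\delta$ to $m$.

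**Step 4.** Store $F_k(z)=\sum_{d:\,b_d<z}(w_d-u_d)$ for $z=1,\dots,N+1$. If $u\ne0$, go to Step 2.

**Step 5.** Output $(0,0)$ with the empty set. For each sweep number $k$, set $x_{k+1}=N+1$ and, for $t=k,\dots,1$, let $x_t$ be the largest $x\le x_{t+1}$ with

$$F_t(x_{t+1})=F_{t-1}(x)+g(x,x_{t+1}).$$

Output $(k,F_k(N+1))$ with the set $\{x_1,\dots,x_k\}$.

Step 3 is well defined. If $m<\ell(x)$, the intervals containing $x$ have not yet lost all their weight, so $e$ exists and $b_e\ge x$. Each subtraction either makes a weight zero or ends the while loop, so every sweep terminates.

We write $u^k$ for the residual weights at the start of sweep $k$, and $y^k=u^k-u^{k+1}\ge0$ for the weights removed in it. The following table shows a run with five intervals.

| | $[1,1]$ | $[1,2]$ | $[2,2]$ | $[2,3]$ | $[3,3]$ | loads | removed |
|---|---|---|---|---|---|---|---|
| $u^1=w$ | 2 | 3 | 1 | 3 | 2 | 5, 7, 5 | 7 |
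| $u^2$ | 0 | 0 | 1 | 1 | 2 | 0, 2, 3 | 3 |
| $u^3$ | 0 | 0 | 0 | 0 | 1 | 0, 0, 1 | 1 |

Besides $(0,0)$, the output is $(1,7)$, $(2,10)$, $(3,11)$, with the sets $\{2\}$, $\{1,3\}$, $\{1,2,3\}$. The best pair does not contain the best single stop, so choosing the stops themselves greedily would fail.

For the next two lemmas, fix $z\in\{1,\dots,N+1\}$ and call an interval *early* if $b_d<z$. For a weight vector $v$ and $1\le x\le z$, let $\operatorname{left}_x(v)$, $\operatorname{at}_x(v)$ and $\operatorname{right}_x(v)$ be the total $v$-weight of the early intervals that lie strictly left of $x$, contain $x$, and lie strictly right of $x$, respectively. The sum of the three is the $v$-weight of all early intervals, denoted by $\operatorname{all}(v)$.

**Lemma 3.** Suppose a sweep starts with weights $u$ and removes weights $y$. Then

1. $\operatorname{at}_x(u)\le\operatorname{left}_x(y)+\operatorname{at}_x(y)$ for every $x\le z$;
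2. $\operatorname{at}_x(u)\ge\operatorname{all}(y)$ for some $x\le z$.

*Proof.* For $x<z$, let $B_x$ be the starting weight of the intervals with $a_d\le x$ and $b_d\ge z$. Then $\ell(x)=\operatorname{at}_x(u)+B_x$.

1. The case $x=z$ is trivial, since $\operatorname{at}_z(u)=0$. When the sweep leaves $x<z$, it has taken weight only from intervals with $a_d\le x$. At that moment
$$\operatorname{at}_x(u)+B_x=\ell(x)\le m\le\operatorname{left}_x(y)+\operatorname{at}_x(y)+B_x .$$

2. We may assume $\operatorname{all}(y)>0$. Consider the last subtraction of the sweep that affects an early interval $e$. It occurs at some $x\le b_e<z$. By the choice of $e$, the intervals counted in $B_x$ have already lost all their weight. Just after this subtraction,
$$\operatorname{all}(y)+B_x=m\le\ell(x)=\operatorname{at}_x(u)+B_x .\qquad\square$$

**Lemma 4.** For every sweep $k$,

$$F_k(z)=\max_{1\le x\le z}\{F_{k-1}(x)+g(x,z)\}.$$

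*Proof.* Let $p_k$ be the largest $x\le z$ that maximizes $\operatorname{at}_x(u^k)$. By Lemma 3,

$$\operatorname{all}(y^k)\le\operatorname{at}_{p_k}(u^k)\le\operatorname{left}_{p_k}(y^k)+\operatorname{at}_{p_k}(y^k)\le\operatorname{all}(y^k).$$

So equality holds throughout, and

$$\max_{x\le z}\operatorname{at}_x(u^k)=\operatorname{all}(y^k),\qquad\operatorname{right}_{p_k}(y^k)=0.\tag{1}$$

Subtracting $\operatorname{at}_x(y^k)$ from both sides of part 1 of Lemma 3 gives

$$\operatorname{at}_x(u^{k+1})\le\operatorname{left}_x(y^k),\quad\text{with equality at }x=p_k.$$

The right-hand side is nondecreasing in $x$. Hence $\operatorname{at}_x(u^{k+1})\le\operatorname{at}_{p_k}(u^{k+1})$ for all $x\le p_k$, and so $p_{k+1}\ge p_k$.

Now let $v=w-u^k=y^1+\dots+y^{k-1}$. Since $p_1\le\dots\le p_k$, applying (1) to the earlier sweeps shows that $\operatorname{right}_{p_k}(v)=0$. By definition, $F_{k-1}(x)=\operatorname{left}_x(v)$ and $g(x,z)=\operatorname{at}_x(w)$. Therefore

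$$F_{k-1}(x)+g(x,z)=\operatorname{left}_x(v)+\operatorname{at}_x(v)+\operatorname{at}_x(u^k)\le\operatorname{all}(v)+\operatorname{all}(y^k)=F_k(z),$$

with equality at $x=p_k$. □

**Theorem 1.** Let $\mathcal T$ be a polygonal line, let all sets $\mathcal T(d)$ be connected, and let the weights be nonnegative. Then the algorithm performs $K$ sweeps and outputs exactly the efficient points of (BSL), each with a Pareto solution.

*Proof.* Applying Lemma 4 repeatedly shows that $F_k(N+1)$ is the maximum of the sum in Lemma 2. It also shows that Step 5 is well defined and finds a sequence attaining this maximum. Thus

$$F_k(N+1)=h_k=f(\{x_1,\dots,x_k\}).$$

The weight left after sweep $k$ is $W-h_k$, so the last sweep has number $K$. Lemma 1 completes the proof. □

**Theorem 2.** Under the assumptions of Theorem 1, and given the endpoints of the sets $\mathcal T(d)$, the algorithm runs in $O(n^2)$ time using only arrays and lists.

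*Proof.* List at each candidate the intervals that start there and those that end there. Steps 2 and 4 are then running sums, which cost $O(n)$ per sweep.

In Step 3, keep a pointer to the current choice of $e$, if there is one. When $x$ advances, compare it with the intervals of positive residual weight that start at $x$. This costs $O(n)$ per sweep. When $u_e$ becomes zero, find the new choice by inspecting all intervals. Weights never increase, so this happens at most $n$ times *in the entire run*, at a total cost of $O(n^2)$. Every other subtraction ends a while loop, so there are at most $N$ of those per sweep.

In Step 5, search for $x_t$ by lowering $x$ from $z=x_{t+1}$, using $g(z,z)=0$ and

$$g(x-1,z)=g(x,z)+\sum_{d:\,b_d=x-1}w_d-\sum_{d:\,a_d=x,\ b_d<z}w_d .$$

For each $k$, these searches form a single pass from right to left and cost $O(n)$. The total is $O(Kn+n^2)=O(n^2)$. □

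The bound can be sharpened at the price of a data structure. Starting from empty Fibonacci heaps, $p$ insertions and maximum queries together with $q$ deletions of the maximum take $O(p+q\log n)$ time, provided no heap exceeds $n$ items (Fredman and Tarjan, 1987). Keep the intervals eligible in Step 3 in one such heap per sweep, with keys $b_d$. Then $p=O(Kn)$ and $q\le n$, so the total time is $O(Kn+n\log n)$.

We also recover the concavity theorem of Brank and Hočevar (2026).

**Corollary 1.** Under the assumptions of Theorem 1, the gains $h_k-h_{k-1}$ are nonincreasing in $k$.

*Proof.* For $k\le K$, equation (1) with $z=N+1$ shows that $h_k-h_{k-1}$ is the largest load in sweep $k$. Loads never increase from one sweep to the next. For $k>K$ the gain is zero. □

## 3. The original dynamic program

Theorem 3 of Schöbel (2005) is phrased as the correctness of one particular algorithm. For completeness we verify that algorithm too. The argument is the usual one, as in Chrobak et al. (2014), and we claim no novelty for it.

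The algorithm uses points $s_1<\dots<s_M$ of $\mathcal T$ that include all our candidates $1,\dots,N$. With $w_{ij}$ denoting the weight covered by $s_j$ but not by $s_i$, it computes

$$H_1(j)=f(\{s_j\}),\qquad H_k(j)=\max_{i<j}\{H_{k-1}(i)+w_{ij}\},$$

where an empty maximum is $-\infty$. For $k=1,2,\dots$ it reports $\max_jH_k(j)$ with the stops of a maximizing sequence, and it halts when this value is $W$. Two boundary cases must be added to the printed version: the halting test applies already at $k=1$, and the empty set is reported for $k=0$.

**Theorem 3.** Under the assumptions of Theorem 1, and with these two conventions, the dynamic program finds exactly the efficient points, each with a Pareto solution.

*Proof.* By the recursion, $\max_jH_k(j)$ is the maximum of

$$f(\{s_{i_1}\})+w_{i_1i_2}+\dots+w_{i_{k-1}i_k}$$

over all $i_1<\dots<i_k$. The chosen stops that cover a given demand point are consecutive, so the sum counts that point exactly once, at the first of them. The sum therefore equals $f(\{s_{i_1},\dots,s_{i_k}\})$. By Lemma 2, some set of at most $k$ candidates covers weight $h_k$. For $k\le K\le M$, this set can be enlarged to exactly $k$ of the points $s_j$. Hence $\max_jH_k(j)=h_k$, and Lemma 1 applies. □

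## 4. Conclusion

On a polygonal line with connected sets $\mathcal T(d)$ and nonnegative weights, one subtraction rule produces the whole trade-off between stops and coverage. The gain from allowing a $k$-th stop is the largest load that remains after $k-1$ sweeps. Lemmas 3 and 4, together with the fact that each weight vanishes only once, replace the concave dynamic programming behind the quadratic bound.

The proof uses the linear order of the candidates throughout. We do not know whether a similar rule exists when a few of the sets $\mathcal T(d)$ are disconnected.
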